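\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\PD{\mathcal{P}}
\def\KL{\mathcal{KL}}
\DeclareMathOperator{\re}{Re}

\title{For systems with discrete delays, a robustness margin for global asymptotic stability may need two delay intervals of memory, and never needs more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth, globally asymptotically stable system with a single delay is constructed that acquires unbounded solutions under arbitrarily small Lipschitz perturbations supported in a fixed bounded subset of the state space, away from the equilibrium. The system therefore has no robustness margin that is a function of the norm of the state. Nevertheless, every globally asymptotically stable system with a locally Lipschitz right-hand side and finitely many discrete delays, the largest being $\tau$, has a margin that is a function of the maximum norm of the solution over the last $2\tau$ time units. No shorter memory serves for all such systems. The corresponding sharp requirements are memory $\tau$ for uniform global asymptotic stability, any positive memory for forward completeness, and none for robust forward completeness. If a distributed delay with a state-dependent kernel is allowed, a globally asymptotically stable system may have no margin with any memory.
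\end{abstract}

\section{Introduction}

A property of a dynamical system has a robustness margin if it survives every error in the right-hand side that is smaller than some positive definite function of the size of the state. For time-invariant, locally Lipschitz ordinary differential equations, forward completeness and global asymptotic stability always have such a margin. This follows from converse Lyapunov theorems \citep{kur56,cls98,as99}. The margin may have to decay at infinity, since small disturbances that do not shrink as the state grows can be destabilizing \citep{sk03}.

For time-delay systems, the same reasoning applies to \emph{uniform} global asymptotic stability, for which converse theorems are available \citep[see][]{ckpw23}. However, \citet{mh23} discovered that global asymptotic stability of such systems need not be uniform, and that forward completeness need not entail bounded reachability sets. \citet{cwmb24} then showed that uniform attractivity can fail as well. Uniformity can be recovered by changing the state space \citep{kpcw22,bcmw24}. \citet{bm26} obtain margins for boundedness of reachability sets, under the assumption that the system with inputs already has bounded reachability sets. None of these works determines whether the nonuniform properties tolerate small modelling errors. The example of \citet{mh23} does tolerate them (Remark~\ref{rem:mh}).

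This note shows that the answer depends on how much of the past the margin is allowed to see. Consider systems with finitely many discrete delays, the largest being $\tau$, and margins that depend on the maximum norm of the solution over the last $h$ time units. The usual choice, the norm of the state, is $h=\tau$. A margin is guaranteed for forward completeness exactly when $h>0$, for uniform global asymptotic stability exactly when $h\ge\tau$, and for global asymptotic stability exactly when $h\ge2\tau$. Bounded reachability sets need no memory. Thus the lack of uniformity costs precisely one additional delay interval. With a distributed delay whose kernel depends on the state, even infinite memory may be insufficient.

The existence of margins for the two uniform properties is essentially known and is included for comparison. The contributions are the existence of margins for the two nonuniform properties and all the counterexamples.

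\section{Basic Definitions and Assumptions}

\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $\mathbb{C}$ is identified with $\R^2$. The classes $\mathcal{K}_\infty$ and $\KL$ are the usual ones. The class $\PD$ consists of the continuous functions $\rho:[0,\infty)\to[0,\infty)$ that vanish at zero and only there. For $\tau>0$, $\C$ is the space of continuous functions $[-\tau,0]\to\R^n$ with the supremum norm $\|\cdot\|$, and $B_r$ is its closed ball of radius $r$ about zero. As usual, $X_t(s)=X(t+s)$ for $s\in[-\tau,0]$. Smooth means $C^\infty$.

A smooth function $\sigma:\R\to[0,1]$ is fixed throughout. It equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and is strictly increasing on $[1,2]$.

\subsection{Time-delay Systems}

Consider
\begin{equation}\label{eq:gen}
\dot X(t)=F(X_t),
\end{equation}
where $F:\C\to\R^n$ is Lipschitz on bounded sets and $F(0)=0$. Maximal solutions are unique, depend continuously on the initial condition, and are unbounded if their existence time is finite \citep{hl93}. The main case of interest is
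\begin{equation}\label{eq:disc}
\dot X(t)=f\big(X(t),X(t-\tau_1),\dots,X(t-\tau_\ell)\big),\qquad 0<\tau_1<\dots<\tau_\ell=\tau,
\end{equation}
with $f$ locally Lipschitz. Its associated nondelayed system, with input $v(t)\in\R^{\ell n}$, is
\begin{equation}\label{eq:ode}
\dot Y(t)=f(Y(t),v(t)).
\end{equation}

\begin{defn}
System \eqref{eq:gen} is
\begin{itemize}
\item forward complete (FC) if all maximal solutions are defined for all $t\ge0$;
\item robustly forward complete (RFC) if it is FC and, for each $r>0$, the solutions starting in $B_r$ are uniformly bounded on $[0,r]$;
\item Lyapunov stable (LS) if for each $\varepsilon>0$ there is $\delta>0$ such that $\|X_0\|\le\delta$ implies $|X(t)|\le\varepsilon$ for all $t\ge 0$;
\item (locally) exponentially stable (ES) if, for some $k,p,r>0$, $|X(t)|\le k\|X_0\|e^{-pt}$ whenever $X_0\in B_r$ and $t\ge0$;
\item uniformly globally attractive (UGA) if it is FC and $X(t)\to0$ uniformly over $X_0\in B_r$, for each $r>0$;
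\item globally asymptotically stable (GAS) if it is FC and LS and all solutions tend to zero;
\item uniformly GAS (UGAS) if, for some $\beta\in\KL$, all solutions satisfy $|X(t)|\le\beta(\|X_0\|,t)$.
\end{itemize}
\end{defn}

The following known results will be used.
\begin{enumerate}[(F1)]
\item System \eqref{eq:disc} is FC if and only if \eqref{eq:ode} is forward complete for continuous inputs. It is RFC if and only if \eqref{eq:ode} is forward complete for measurable, locally essentially bounded inputs \citep[Section~4]{mh23}.
\item In the latter case there exist a smooth proper $V:\R^n\to[0,\infty)$ and $\alpha\in\mathcal{K}_\infty$ such that $\nabla V(Y)f(Y,v)\le V(Y)+\alpha(|v|)$ for all $Y,v$ \citep[Corollary~2.11]{as99}.
\item System \eqref{eq:gen} is UGAS if and only if it is GAS and RFC \citep[Theorem~1]{kpcw22}.
\end{enumerate}

\subsection{Robustness Margins}

Given $h\in[0,\infty]$, $T\in(0,\infty]$ and a continuous $X:[-\tau,T)\to\R^n$, define
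\[
m_h(t)=\max\{|X(s)|:\ \max\{t-h,-\tau\}\le s\le t\}.
\]
Thus $m_0(t)=|X(t)|$ and $m_\tau(t)=\|X_t\|$. For $\rho\in\PD$, $X$ is called a \emph{$(\rho,h)$-solution} of \eqref{eq:gen} if it is locally absolutely continuous on $[0,T)$ and
\[
|\dot X(t)-F(X_t)|\le\rho(m_h(t))\quad\text{for almost all }t\in[0,T).
\]

\begin{defn}
A function $\rho\in\PD$ is, \emph{with memory $h$},
\begin{itemize}
\item an FC margin if every $(\rho,h)$-solution with $T<\infty$ is bounded;
\item an RFC margin if, for each $r>0$, the $(\rho,h)$-solutions starting in $B_r$ are uniformly bounded on $[0,r]\cap[0,T)$;
\item a GAS margin if it is an FC margin, the $(\rho,h)$-solutions satisfy the LS condition, and those with $T=\infty$ tend to zero;
\item a UGAS margin if, for some $\beta\in\KL$, all $(\rho,h)$-solutions satisfy $|X(t)|\le\beta(\|X_0\|,t)$ on $[0,T)$.
\end{itemize}
\end{defn}

These requirements are mild, because $\rho$ may decay arbitrarily fast at zero and at infinity. Any function in $\PD$ that lies below a margin is also a margin.

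\section{Nonrobust Global Asymptotic Stability}

\subsection{Main Results, Examples and Rationale}

\begin{thm}\label{thm:main}
Fix $\tau>0$ and $h\in[0,\infty)$, and consider the systems \eqref{eq:disc} of any dimension with largest delay $\tau$.
\begin{enumerate}[a)]
\item All RFC systems have an RFC margin with memory $h$.
\item All FC systems have an FC margin with memory $h$ if $h>0$, but not if $h=0$.
\item All UGAS systems have a UGAS margin with memory $h$ if $h\ge\tau$, but not if $h<\tau$.
\item All GAS systems have a GAS margin with memory $h$ if $h\ge2\tau$, but not if $h<2\tau$.
\end{enumerate}
In each negative case there is a counterexample, which may depend on $h$, that is smooth, has a single delay, is ES and UGA, and has an unbounded $(\rho,h)$-solution for every $\rho\in\PD$.
\end{thm}

\begin{thm}\label{thm:dist}
For every $\tau>0$ there is an ES and UGA system \eqref{eq:gen}, with one discrete delay and one distributed delay with state-dependent kernel, that has no FC margin with any memory $h\in[0,\infty]$.
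\end{thm}

The positive assertions are proved in Section~\ref{sec:pos}. The negative ones rest on four examples, in which a bar denotes evaluation at time $t-\tau$.

\medskip\noindent\textbf{Pulse systems.} Let $\tau\ge40$; other delays will be obtained by rescaling time. With $\eta=(\eta_1,\eta_2)\in\R^2$ and $w,x\in\R$, consider
\begin{equation}\label{eq:pulse}
\begin{gathered}
\dot\eta_1=-\eta_1,\qquad \dot\eta_2=-2\eta_2,\qquad \dot w=-w+\gamma,\\
\dot x=(1+x^2)\big[b-(1-\gamma)\arctan x\big],
\end{gathered}
\end{equation}
where
\[
\gamma=\sigma\big(\theta(\eta)x^2\big),\qquad \theta(\eta)=(\eta_2-\eta_1)(e^{12}\eta_1-\eta_2).
\]
System $\Sigma_1$, of dimension four, is \eqref{eq:pulse} with
\[
b=8\sigma\big(\bar\gamma\,\bar x^4/(1+x^2)\big).
\]
System $\Sigma_2$, of dimension six, is \eqref{eq:pulse} with an additional variable $z\in\mathbb{C}$ and
\[
\dot z=-z+\bar\gamma\,\bar x^4\,(9-|z|^2+i)\,z,\qquad b=8\sigma\big([\re(z(t-\tau)e^{-ix})]^2\big).
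\]

\medskip\noindent\textbf{Escape systems.} Let $\tau>0$ be arbitrary. With $z\in\mathbb{C}$ and $\eta,x,q\in\R$, consider
\begin{equation}\label{eq:esc}
\begin{gathered}
\dot z=-z,\qquad\dot\eta=-\eta,\qquad \dot q=-q+(1+q+q^2)\,\sigma(x^2G),\\
\dot x=(1+q^2)(1+x^2)\Big[8\sigma\big([\re(q\,z(t-\tau)e^{-ix})]^2\big)-\arctan x\Big].
\end{gathered}
\end{equation}
System $\Sigma_3$ is \eqref{eq:esc} with $G=\eta\cos q+\sin^2q$. System $\Sigma_4$ is \eqref{eq:esc} with
\[
G=\int_0^\tau\sigma\big(3-q(t)^2s^2\big)\big[\eta(t)-e^{-s}\eta(t-s)\big]\,ds.
\]
The use of the initial history of $z$ as an arbitrary continuous input is taken from \citet{mh23}.

\begin{prop}\label{prop:stab}
Systems $\Sigma_1,\dots,\Sigma_4$ are ES and UGA, hence GAS. System $\Sigma_1$ is UGAS.
\end{prop}

\begin{prop}\label{prop:pulse}
Let $f$ be the right-hand side of $\Sigma_j$, $j\in\{1,2\}$, and let $D=j\tau$. There is a smooth, compactly supported $g:\R^n\to\R^n$, vanishing near the origin, such that for every $\varepsilon\in(0,e^{-31}]$ the system
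\begin{equation}\label{eq:pert}
\dot X(t)=f(X(t),X(t-\tau))+\varepsilon g(X(t))
\end{equation}
has an unbounded solution. Along this solution, if $t\ge0$ and $g(X(t))\neq0$, then $|X(s)|\le4$ for all $s\in[t-D+28,t]$ and for $s=t-\tau$.
\end{prop}

\begin{prop}\label{prop:esc}
\leavevmode
\begin{enumerate}[a)]
\item Let $k\ge0$ be an integer and let $\delta:\R^{10}\to(0,\infty)$ be continuous. There is a smooth $g:\R^{10}\to\R^5$ with the following properties: its partial derivatives of orders $0,\dots,k$ are pointwise bounded by $\delta$; $g(X,Y)=0$ for $|X|\le1$; and adding $g(X(t),X(t-\tau))$ to the right-hand side of $\Sigma_3$ produces a finite escape time.
\item For all $\rho\in\PD$ and $h\in[0,\infty]$, $\Sigma_4$ has an unbounded $(\rho,h)$-solution with $T<\infty$.
\end{enumerate}
\end{prop}

\noindent\textbf{Rationale.} In the pulse systems, $\eta_2/\eta_1$ is a clock. The gate $\gamma$ can open only while the clock lies in $(1,e^{12})$, and without perturbations this happens at most once. A perturbation of any size $\varepsilon$ can rewind the clock, although the gate then opens only if $x$ is at least of order $1/\varepsilon$. A large pulse of $x$ that opens the gate causes a larger pulse about $D$ time units later. The variable $w$ tells the perturbation when to rewind the clock between pulses.

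In $\Sigma_1$ one pulse drives the next directly. In $\Sigma_2$ a pulse is first converted, after one delay, into a fast rotation of $z$ with amplitude at most $3$. After a second delay the rotation is converted back into a pulse. In between, the height of the pulse is stored as a frequency, which the supremum norm does not detect. This is the origin of the threshold $2\tau$.

In the escape systems, $q$ can reach infinity only if $\eta$ keeps changing sign ($\Sigma_3$) or keeps violating its own equation ($\Sigma_4$). Arbitrarily small perturbations achieve this. Because reachability sets are unbounded, $x$ can be made large enough to detect them.

\begin{proof}[Proof of Theorem~\ref{thm:dist} and of the negative parts of Theorem~\ref{thm:main}]
The required stability properties are given by Proposition~\ref{prop:stab}. Theorem~\ref{thm:dist} then follows from Proposition~\ref{prop:esc}b). For Theorem~\ref{thm:main}b), apply Proposition~\ref{prop:esc}a) with $\delta(X,Y)=\rho(\max\{|X|,1\})$.

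For c) and d), take $j=1$ and $j=2$, respectively. Suppose first that $\tau\ge40$ and $h\le j\tau-28$. Let $r_0>0$ be the distance from the origin to the support of $g$. Along the solution of Proposition~\ref{prop:pulse}, $m_h(t)\in[r_0,4]$ whenever $g(X(t))\ne0$. It is therefore a $(\rho,h)$-solution as soon as $\varepsilon\max|g|\le\min_{[r_0,4]}\rho$.

For arbitrary $\tau>0$ and $h<j\tau$, choose $\lambda$ with $\lambda\tau\ge40$ and $\lambda h\le j\lambda\tau-28$. Take the example with delay $\lambda\tau$ and replace $X(t)$ by $X(\lambda t)$. This multiplies $f$ and $g$ by $\lambda$ and divides delay and memory by $\lambda$.
\end{proof}

The examples also have consequences that can be stated without mentioning memory.

\begin{cor}\label{cor:main}
Let $\tau>0$ and consider systems $\dot X(t)=f(X(t),X(t-\tau))$ with $f$ smooth.
\begin{enumerate}[a)]
\item There are an ES and UGA system and a globally Lipschitz $\Gamma:\C\to\R^6$, vanishing near zero and outside a bounded set, such that adding $\varepsilon\Gamma(X_t)$ produces an unbounded solution for all small $\varepsilon>0$. This cannot happen for a UGAS system.
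\item There are an ES and UGAS system and a smooth, compactly supported $\tilde g:\R^8\to\R^4$, vanishing near zero, such that $f+\varepsilon\tilde g$ has an unbounded solution for all small $\varepsilon>0$.
\item In dimension five, the set of $f$ for which the system is FC is not open in the Whitney $C^\infty$ topology.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\chi(r)=\sigma(6-r)$, which equals $1$ for $r\le4$ and $0$ for $r\ge5$. Take $\Gamma(\phi)=g(\phi(0))\chi(\|\phi\|)$ for $\Sigma_2$ and $\tilde g(X,Y)=g(X)\chi(|Y|)$ for $\Sigma_1$. The extra factors do not alter the solution of Proposition~\ref{prop:pulse}, and time can be rescaled as above. The last claim in a) follows from the positive part of Theorem~\ref{thm:main}c). Item c) follows from Proposition~\ref{prop:esc}a).
\end{proof}

\begin{rem}\label{rem:mh}
Nonuniformity alone does not destroy margins. The example of \citet{mh23} has the form $\dot z=-z$, $\dot x=(1+|x|^2)A(z(t-\tau))x$, with $A$ continuous and pointwise Hurwitz. For small $c>0$, $\rho(r)=c\min\{r,1\}$ is a GAS margin with memory $0$. Indeed, near any finite time $T$, a quadratic Lyapunov function for $A(z(T-\tau))$ keeps $x$ bounded. Moreover, $|z(t-\tau)|\le2c$ eventually, and at all times if the initial condition is small. From then on $x^{\mathsf T}Px+z^2$ decays exponentially, where $P$ is a Lyapunov matrix for $A(0)$.
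\end{rem}

\subsection{Lyapunov Stability and Attractivity}

\begin{lem}\label{lem:barrier}
Let $T<\infty$, let $u:[0,T]\to\mathbb{C}$ be continuous, and let $a_1,a_2:[0,T)\to[0,\infty)$ be continuous. Every solution on $[0,T)$ of
\[
\dot x=a_1(t)\,\sigma\big([\re(u(t)e^{-ix})]^2\big)-a_2(t)\arctan x
\]
is bounded.
\end{lem}

\begin{proof}
Since $\dot x\ge0$ for $x\le0$, the solution is bounded below. Choose $t_1<T$ with $|u(t)-u(T)|\le1/2$ on $[t_1,T]$. Then choose $x^*>\max\{x(t_1),0\}$ with $\re(u(T)e^{-ix^*})=0$. For $t\ge t_1$ and $x$ in a fixed neighborhood of $x^*$, the term containing $\sigma$ vanishes and $\dot x\le0$. Hence $x(t)\le x^*$ on $[t_1,T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
\emph{ES.} If $\|X_t\|$ is small, then $\gamma$, $\bar\gamma$, $b$ and the two values of $\sigma$ displayed in \eqref{eq:esc} all vanish. Since $(1+x^2)|\arctan x|\ge|x|$, small initial conditions give $|X(t)|\le|X(0)|e^{-t}$.

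In the rest of the proof, $\|X_0\|\le r$ with $r\ge3$.

\emph{Pulse systems.} The moduli of $\eta$, $w$ and $z$ never exceed $r$. In $\Sigma_1$, $b=0$ if $|x|\ge\bar x^2$, so $|x|\le r^2$ on $[0,\tau]$. Iterating this bound shows that $\Sigma_1$ is RFC. System $\Sigma_2$ is FC by Lemma~\ref{lem:barrier} with $u(t)=z(t-\tau)$.

Let $T_1=2\tau+\log r$ and suppose that $\gamma=0$ on $[t_1,t_2]$, $t_1\ge0$. In $\Sigma_2$, $\dot z=-z$ on $[t_1+\tau,t_2+\tau]$. In both systems, therefore,
\begin{equation}\label{eq:quiet}
\begin{gathered}
b=0\ \text{ on }[t_1+T_1,t_2+\tau],\\
|\arctan x(t)|\le\tfrac\pi2e^{-(t-t_1-T_1)}\ \text{ on }[t_1+T_1,t_2].
\end{gathered}
\end{equation}
Note that $\theta(\eta)>0$ if and only if $\eta_1\ne0$ and $1<\eta_2/\eta_1<e^{12}$, and that
\begin{equation}\label{eq:theta}
\theta(\eta)\le e^{24}\eta_1^2 .
\end{equation}
Hence $W=\{t\ge0:\theta(\eta(t))>0\}$ is empty or an interval of length at most $12$. Choose $T_2\ge T_1+1$ with $e^{24-2T_2}r^2\le1$.

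Suppose that $W$ begins at a time $t_2\ge T_2$. Then \eqref{eq:quiet} with $t_1=0$ gives $|x(t_2)|\le1$ and $b=0$ on $W$. So $|x|\le1$ on $W$, and $\gamma=0$ there by \eqref{eq:theta}. In every case, then, $\gamma(t)=0$ for $t\ge T_2+12$. By \eqref{eq:quiet} and the equations for $\eta$, $w$ and $z$, all components tend to zero uniformly over $B_r$. This proves UGA, and $\Sigma_1$ is UGAS by (F3).

\emph{Escape systems.} First, $|q|$ has a bound that depends only on $r$. A lower bound holds because $\dot q>0$ for $q<0$. In $\Sigma_3$, the sign of $\eta$ is constant for $t\ge0$. At every point $q=j\pi>0$ with $(-1)^j\eta(0)\le0$ one has $G\le0$ and $\dot q<0$. Thus $q\le r+2\pi$.

In $\Sigma_4$, let $t_1=\frac12\arctan(1/r)$. From $\dot q\le1+q^2$ it follows that $q\le\cot t_1$ up to time $t_1$. The bracket in $G$ vanishes for $s\le t$, and the kernel vanishes for $|q|s\ge2$. So if $t\ge t_1$ and $q\ge2/t_1$, then $G=0$ and $\dot q<0$. This gives the bound.

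It follows that $\dot q$ is bounded. Hence $u(t)=q(t)z(t-\tau)$ extends continuously to any finite maximal time, and Lemma~\ref{lem:barrier} yields FC. After a time depending only on $r$, $|u|\le1$, and from then on $\arctan x$ decays at least as fast as $e^{-t}$. Since $G$ is bounded uniformly over $B_r$, $\sigma(x^2G)=0$ after a further time depending only on $r$. Then $\dot q=-q$, and UGA follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pulse}}

Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $[1,2]$ and to $0$ outside $(0,3)$. Define
\[
p(X)=\psi(25-D-\log w)\,\sigma(6-|X|)\ \text{ if }w>0,\qquad p(X)=0\ \text{ if }w\le0 .
\]
Let $g$ have $\eta$-components $(p,\,2e^{30}p)$ and all other components zero. Then $g$ is smooth, has compact support and vanishes near the origin. Solutions of \eqref{eq:pert} exist for all $t\ge0$ by the argument given for $\varepsilon=0$.

Write $\xi=\arctan x$, so that $\dot\xi=b-(1-\gamma)\xi$. Let $M_0=\max\{2e^{35}/\varepsilon,\tau\}$. For $M\ge M_0$, say that \emph{a pulse of height $M$ occurs at $t_0$} if the state $X_{t_0+12}$ has the following properties.
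\begin{enumerate}[(P1)]
\item On $[t_0+12-\tau,t_0]$, $\gamma=0$. On $[t_0+1,t_0+11]$, $\gamma=1$, $x\ge M$ and $x$ is nondecreasing.
\item On $[t_0-15,t_0-10]$, $|X|\le4$.
\item At time $t_0+12$, $0<\eta_1=\eta_2\le\varepsilon$, $e^{-2}\le w\le1$ and $x\ge0$.
\item For $\Sigma_2$ only: $|z|\le1$ on $[t_0+12-\tau,t_0+12]$, and $|z(t_0+12)|\ge e^{-2\tau}$.
\end{enumerate}
An initial condition with a pulse of height $M_0$ at $t_0=-12$ exists. Take $w\equiv1$ and $z\equiv1$; take $x=0$ up to time $-12$ and $x=M_0$ from time $-11$; take $\eta=(\varepsilon,2\varepsilon)$ up to time $-1$ and $\eta(0)=(\varepsilon,\varepsilon)$; and interpolate linearly.

Suppose that a pulse of height $M$ occurs at $t_0$, and put $S=t_0+D$. It will be shown that a pulse of height $2M$ occurs at some $t_1\in[S+3,S+10]$. For all $t\ge t_0+12$, the equations and (P3)--(P4) give
\[
0<\eta_1\le\varepsilon,\quad 0<\eta_2\le\varepsilon e^{30},\quad 0<w\le1,\quad x\ge0,\quad |z|\le3 .
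\]
Call the evolution of $(\eta,w)$ \emph{free} when $p=\gamma=0$. On an interval where the free evolution satisfies $\theta(\eta)\le0$ and $\psi(25-D-\log w)=0$, it solves the equations for $(\eta,w)$ whatever the other components are. By uniqueness it is then the actual evolution.

\emph{Step 1: the quiet interval.} On $[t_0+12,S]$ one has $b=0$. For $\Sigma_1$ this follows from (P1). For $\Sigma_2$, (P1) gives $\dot z=-z$ on $[t_0+12,t_0+\tau]$, so that $|z|\le1$ on $[t_0+12-\tau,t_0+\tau]$ by (P4). In particular, $x$ is nonincreasing on $[t_0+12,S]$.

Let $a=S-13+\log w(t_0+12)\in[S-15,S-13]$. Along the free evolution, $25-D-\log w(t)=t-a$ and $\eta_2/\eta_1\le1$. So the evolution is free on $[t_0+12,a]$. Since $a\ge t_0+13$, it follows that $\xi(t_0+13)\le\pi/(2e)<\pi/4$. Hence $x\le1$ on $[t_0+13,S]$. By \eqref{eq:theta} and the bounds above,
\begin{equation}\label{eq:small}
\gamma=0\ \text{ on }[t_0+12,S],\qquad |X|\le4\ \text{ on }[t_0+13,S].
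\end{equation}
Consequently, $p(X(t))=\psi(t-a)$ on $[t_0+12,S]$.

\emph{Step 2: rewinding the clock.} Variation of constants gives
\[
\varepsilon e^{-2}\le\eta_1(a+3)\le\varepsilon,\qquad \varepsilon e^{27}\le\eta_2(a+3)\le\varepsilon e^{30}.
\]
Thus $\log(\eta_2/\eta_1)\in[27,32]$ at time $a+3$. This logarithm decreases at unit rate while $p=0$. Let $t_1$ be the time at which it reaches $12$ under the free evolution. Then $t_1\in[S+3,S+10]$, and the evolution is free on $[a+3,t_1]$. In particular, $\gamma=0$ on $[t_0+12,t_1]$.

\emph{Step 3: growth of $x$.} Let $[t',t'']\subset[S+2,S+11]$ be an interval of length at most $1$ on which $x\le3M$. The claim is that
\begin{equation}\label{eq:rise}
\xi(t'')-\xi(t')\ge2(t''-t')-700M^{-2}.
\end{equation}
For $\Sigma_1$ this is immediate, because $\bar\gamma\bar x^4\ge M^4\ge2(1+9M^2)$ and hence $b=8$.

For $\Sigma_2$, the modulus $|z|$ never decays faster than $e^{-t}$, so $|z(t_0+\tau+1)|\ge e^{-3\tau}$. On $[t_0+\tau+1,t_0+\tau+11]$, (P1) gives
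\[
\tfrac{d}{dt}\log|z|\ge5M^4-1\ge3\tau+1\quad\text{whenever }|z|\le2 .
\]
Therefore $|z|\ge2$ on $[t_0+\tau+2,t_0+\tau+11]$. For $t\in[S+2,S+11]$, let $\vartheta(t)$ be a continuous argument of $z(t-\tau)$. Its derivative $\Omega(t)=x(t-2\tau)^4$ is nondecreasing and at least $M^4$.

Now $b\ge b_0(\vartheta-x)$, where $b_0(y)=8\sigma(4\cos^2y)$ has period $\pi$ and mean $\mu\ge4$. A primitive $H$ of $b_0-\mu$ satisfies $|H'|\le8$ and has oscillation at most $8\pi$. Also, $|\dot x|\le80M^2$ on $[t',t'']$. Write
\[
\int_{t'}^{t''}\!\big[b_0(\vartheta-x)-\mu\big]dt=\int_{t'}^{t''}\!\frac1\Omega\,\frac{d}{dt}H(\vartheta-x)\,dt+\int_{t'}^{t''}\!\frac{H'(\vartheta-x)\,\dot x}{\Omega}\,dt .
\]
Since $1/\Omega$ is positive and nonincreasing, the second mean value theorem bounds the modulus of the first integral on the right by $8\pi M^{-4}$. The modulus of the second is at most $640M^{-2}$. As $\dot\xi\ge b-2$, \eqref{eq:rise} follows.

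Next, \eqref{eq:rise} implies
\begin{equation}\label{eq:high}
x\ge2M\quad\text{on }[S+3,S+11].
\end{equation}
Indeed, suppose that $x(t'')<2M$ for some $t''$ in this interval. Let $t'$ be the smallest time in $[t''-1,t'']$ such that $x\le3M$ on $[t',t'']$. If $t'=t''-1$, then \eqref{eq:rise} contradicts $0\le\xi<\pi/2$. Otherwise $x(t')=3M$, and
\[
\xi(t')-\xi(t'')>\arctan3M-\arctan2M\ge\frac1{10M}>700M^{-2},
\]
which contradicts \eqref{eq:rise} again.

\emph{Step 4: the next pulse.} By \eqref{eq:high}, $x\ge2M$ on $[t_1,t_1+1]$. As long as $x\ge M$ after time $t_1$, one has $p=0$ and hence $\eta_2/\eta_1=e^{12-(t-t_1)}$. If also $t\in[t_1+1,t_1+11]$, then $t-(a+3)\le33$, so $\theta(\eta)\ge\eta_1^2\ge\varepsilon^2e^{-70}$. By the choice of $M_0$ this gives $\gamma=1$ and $\dot\xi=b\ge0$. By continuity, therefore, $\gamma=1$, $x\ge2M$ and $x$ is nondecreasing on all of $[t_1+1,t_1+11]$. Together with Step~2, this is (P1) at $t_1$.

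On $[t_1+11,t_1+12]$ one has $w\ge e^{-1}(1-e^{-10})\ge e^{-2}$. So $p=0$ there too, and (P3) holds at $t_1$. Property (P2) follows from \eqref{eq:small}. For $\Sigma_2$, $\dot z=-z$ on $[t_0+\tau+12,t_1+\tau]$. Hence $|z|\le3e^{-2}<1$ on $[t_0+\tau+14,t_1+\tau]$, an interval that contains $[t_1+12-\tau,t_1+12]$. Moreover, $|z(t_1+12)|\ge2e^{-(\tau+11)}\ge e^{-2\tau}$. This is (P4).

By induction, pulses of heights $2^kM_0$ occur for all $k$, so the solution is unbounded. Within $[t_0+12,t_1+12]$, $g(X(t))\neq0$ only if $t\in[S-15,S-10]$. For such $t$, $[t-D+28,t]\subset[t_0+13,S]$, where $|X|\le4$ by \eqref{eq:small}. If $D=2\tau$, the interval $[t-D+28,t]$ contains $t-\tau$. If $D=\tau$, then $|X(t-\tau)|\le4$ by (P2). \qed

\subsection{Proof of Proposition~\ref{prop:esc}}

Both items use the same construction. Take $q_0\ge10$ with $1/q_0<\tau$. Let $T=\arctan(1/q_0)<\tau$ and $q(t)=\cot(T-t)$ on $[0,T)$. Then $q(0)=q_0$, $\dot q=1+q^2$, and $q(t)\to\infty$ as $t\to T$.

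Let $\Xi:[q_0,\infty)\to[1.3,\pi/2)$ be any $C^1$ function with $|\Xi'|\le1$, and set $x(t)=\tan\Xi(q(t))$, so that $x^2\ge12$. Such a function $\Xi$ can pass monotonically between any two constant levels over an interval of length $\pi/8$. Since $0<\Xi'+\Xi<8$, there is a continuous function $A$ with values in $(1,\sqrt2)$ such that $8\sigma(A^2)=\Xi'+\Xi$. Define the initial history of $z$ by
\[
z(t-\tau)=\frac{A(q(t))\,e^{ix(t)}}{q(t)}\ \text{ for }0\le t<T,\qquad z(t-\tau)=0\ \text{ for }T\le t\le\tau .
\]
This history is continuous because $q\to\infty$, and it is bounded by $1$. Set $z=0$ on $[0,T)$. The equations for $z$ and $x$ in \eqref{eq:esc} then hold on $[0,T)$. The equation for $q$ holds provided that
\begin{equation}\label{eq:open}
x^2G\ge2\quad\text{on }[0,T).
\end{equation}
It remains to choose $\Xi$ and $\eta$ so that \eqref{eq:open} holds and the error $\dot\eta+\eta$ is admissible.

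\emph{Item a).} Take $q_0=j_0\pi$ with $j_0$ an integer. For $j\ge j_0$ let
\[
O_j=[j\pi-\tfrac\pi4,\,j\pi+\tfrac\pi4],\qquad I_j=[j\pi+\tfrac{3\pi}8,\,j\pi+\tfrac{5\pi}8].
\]
Let $\nu$ be a smooth monotone function, equal to $0$ up to $3\pi/8$ and to $1$ from $5\pi/8$. Given numbers $c_j\in(0,1/4]$, define $\eta(t)=e^{-t}N(q(t))$, where
\[
N(q)=(-1)^j\big[c_j-(c_j+c_{j+1})\,\nu(q-j\pi)\big]\quad\text{for }q\in[j\pi,(j+1)\pi].
\]
Outside the sets $O_j$, $G\ge\frac12-\frac14$, so \eqref{eq:open} holds. On $O_j$, $G\ge e^{-\tau}c_j/2$. Choose $\Xi$ constant on $O_j$ and so close to $\pi/2$ that \eqref{eq:open} holds there, and choose $\Xi=1.3$ on every $I_j$. Give $\eta$, $x$ and $q$ continuous initial histories that vanish on $[-\tau,T-\tau]$.

Since $t=T-\arctan(1/q)$, the error can be written as
\[
\dot\eta+\eta=e^{-t}(1+q^2)N'(q)=\sum_j(c_j+c_{j+1})\,g_j(q),
\]
where $g_j$ is smooth, is supported in $I_j$ and does not depend on the numbers $c_i$. While $q(t)\in I_j$, one has $|X(t)|\le(j+1)\pi+5$ and $|X(t-\tau)|\le1$, whatever the $c_i$ are. Let $\chi_j(X,Y)$ be smooth, compactly supported and equal to $1$ on the set defined by these two bounds. Let $g$ have $\eta$-component
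\[
\sum_j(c_j+c_{j+1})\,g_j(q)\,\chi_j(X,Y)
\]
and all other components zero. The summands are supported in fixed compact sets that are disjoint, form a locally finite family and lie in $\{|X|\ge10\}$. So $g$ is smooth, and it satisfies the required bounds if the $c_j$ decrease fast enough. The function constructed solves the perturbed system and escapes at time $T$.

\emph{Item b).} Take $q_0$ to be an integer, and let $t_j=T-\arctan(1/j)$ for integers $j\ge q_0-3$. For $j\ge q_0$,
\[
t_{j+1}-t_{j-3}\le\frac4{(j-3)^2}\le\frac1{j+1}<\tau .
\]
Write $\eta(t)=e^{-t}N(t)$, where $N$ will be continuous and strictly increasing on $[-\tau,T)$ with slope at most $1$. If $t\in[t_j,t_{j+1}]$ and $t-s\in[t_{j-3},t_{j-2}]$, then $q(t)s\le1$, so the kernel in $G$ equals $1$. The integrand of $G$ is nonnegative, and hence
\[
G\ge e_j:=e^{-\tau}(t_{j-2}-t_{j-3})\big[N(t_{j-1})-N(t_{j-2})\big]>0\quad\text{on }[t_j,t_{j+1}].
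\]
Put $y_j=\max\{4,\sqrt{2/e_{q_0}},\dots,\sqrt{2/e_j}\}$. Start with $N(t)=t$ on $[-\tau,0]$ and with the constant histories $x=y_{q_0}$ and $q=q_0$.

Suppose that $N$ is defined up to $t_j$, with $j\ge q_0$. Then $y_j$ and $y_{j+1}$ are already determined. Let $\Xi$ pass monotonically from $\arctan y_j$ to $\arctan y_{j+1}$ on $[j,j+1]$, with zero slope at both ends. This ensures \eqref{eq:open} on $[t_j,t_{j+1}]$. On that interval, for every $h$,
\[
10\le m_h(t)\le R_j:=y_{j+1}+j+2+\tau e^{\tau}.
\]
Extend $N$ linearly to $[t_j,t_{j+1}]$ with slope $\min\{1,\min_{[10,R_j]}\rho\}>0$. Then $|\dot\eta+\eta|=e^{-t}\dot N\le\rho(m_h(t))$. The recursion defines a $(\rho,h)$-solution on $[-\tau,T)$ along which $q\to\infty$. \qed

\section{Existence of Margins}\label{sec:pos}

When reachability sets are unbounded, comparing a perturbed solution with the nominal one from the same initial condition gives no estimate that is uniform on bounded sets. The first lemma compares them backward in time instead. Backward corrections of this kind go back to \citet[Proposition~5.1]{lsw96}; see also \citet{isw03}.

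\begin{lem}\label{lem:fc}
If \eqref{eq:disc} is FC, then it has an FC margin with memory $h$ for every $h>0$.
\end{lem}

\begin{proof}
For integers $k\ge1$, let $L_k$ be a Lipschitz constant of $f(Y,v)$ on the set $|Y|,|v|\le k+3$, and let $\delta_k=2^{-k}e^{-L_k}$. Choose $\rho\in\PD$ such that $\rho(r)\le\delta_k$ whenever $r\ge k$.

Suppose that $X$ is an unbounded $(\rho,h)$-solution with $T<\infty$. Since $\tau_1>0$, the function $v(t)=(X(t-\tau_1),\dots,X(t-\tau_\ell))$ is continuous on the closed interval $[0,T]$. For $k>\|X_0\|$, let $t_k$ be the first time at which $|X|=k$. Then $t_k\uparrow T$. Fix an integer $k_0>\max\{1,\|X_0\|,\max|v|\}$ with $T-t_{k_0}\le\min\{h,1\}$. For $k\ge k_0$ and $t\in[t_k,T)$ one has $m_h(t)\ge k$, and hence
\[
|\dot X-f(X,v)|\le\delta_k\quad\text{almost everywhere on }[t_k,T).
\]
This is the only place where $h>0$ is used.

Let $Y_k$ equal $X$ on $[t_k,T)$ and, on $[t_{k_0},t_k]$, the solution of \eqref{eq:ode} with terminal value $X(t_k)$. Thus $Y_{k_0}=X$. It will be shown by induction that $Y_{k+1}$ is well defined and that $|Y_{k+1}-Y_k|\le2^{-k}$.

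If this holds for the preceding indices, then $|Y_k-X|\le1$. So on $[t_{k_0},t_{k+1}]$ one has $|Y_k|\le k+2$, and $Y_k$ satisfies \eqref{eq:ode} there with an error of at most $\delta_k$. Also, $Y_{k+1}(t_{k+1})=Y_k(t_{k+1})$. Gronwall's lemma in reverse time gives $|Y_{k+1}-Y_k|\le\delta_ke^{L_k}=2^{-k}$ as long as $|Y_{k+1}|\le k+3$, and therefore on the whole interval. This completes the induction.

The sequence $Y_k$ converges uniformly to a solution $Y$ of \eqref{eq:ode} on $[t_{k_0},T)$ with $|Y-X|\le1$. So $Y$ escapes at time $T$ under a continuous input, contradicting (F1).
\end{proof}

The second lemma applies to the general system \eqref{eq:gen}. It uses the fact that a bound over two delay intervals confines the state to a compact set. This classical smoothing effect \citep{hl93} also underlies the results of \citet{kpcw22}.

\begin{lem}\label{lem:kl}
Let $h<\infty$ and assume one of the following:
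\begin{enumerate}[(i)]
\item system \eqref{eq:gen} is UGAS, $h\ge\tau$ and $t_*=0$;
\item system \eqref{eq:gen} is GAS, $h\ge2\tau$ and $t_*=\tau$.
\end{enumerate}
Then there exist $\beta\in\KL$ and $\rho\in\PD$, with $\rho(r)\le\min\{r,1\}$, such that every $(\rho,h)$-solution with $T>t_*$ satisfies $m_h(t)\le\beta(m_h(t_*),t-t_*)$ on $[t_*,T)$.
\end{lem}

\begin{proof}
In case (i) let $K_r=B_r$. In case (ii) let $K_r$ consist of the functions in $B_r$ with Lipschitz constant at most $1+\sup_{B_r}|F|$. If $\rho\le1$, then every $(\rho,h)$-solution satisfies
\begin{equation}\label{eq:K}
t_0\ge t_*\ \text{ and }\ m_h(t_0)\le r\quad\Longrightarrow\quad X_{t_0}\in K_r .
\end{equation}
In case (ii) this is because $[t_0-\tau,t_0]\subset[0,T)$ and $\|X_t\|\le r$ for all $t$ in that interval.

The solutions of \eqref{eq:gen} that start in $K_r$ are uniformly bounded and converge uniformly to zero. In case (i) this is clear. In case (ii), $K_r$ is compact by the Arzel\`a--Ascoli theorem. Given $\varepsilon>0$, the solution from each $\phi\in K_r$ enters the interior of $B_\delta$ at some time, where $\delta$ is given by LS. By continuous dependence, the solutions from a neighborhood of $\phi$ are uniformly bounded up to that time and lie in $B_\delta$ at that time. A finite subcover proves the assertion.

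Let $R(r)\ge r$ be the supremum of the norms of these solutions over $t\ge-\tau$. The function $R$ is nondecreasing, and $R(r)\to0$ as $r\to0$ by LS. For $j\in\mathbb{Z}$ and $r=2^j$, choose
\begin{itemize}
\item $T_j\ge h$ such that the solutions from $K_r$ have norm at most $r/4$ for $t\ge T_j-h$;
\item a Lipschitz constant $L_j$ of $F$ on $B_{2R(r)}$;
\item $\delta_j>0$ such that $\delta_jT_je^{L_jT_j}\le r/4$.
\end{itemize}
Each compact subset of $(0,\infty)$ meets only finitely many of the intervals $J_j=[2^{j-1},2R(2^j)]$. Hence there is $\rho\in\PD$ with $\rho(r)\le\min\{r,1\}$ and $\rho\le\delta_j$ on $J_j$ for every $j$.

Let $X$ be a $(\rho,h)$-solution, and let $t_0\ge t_*$ satisfy $m_h(t_0)\le r=2^j$. Let $t_1$ be the first time from $t_0$ on at which $m_h\le r/2$, or $t_1=T$ if there is none. The claim is that
\begin{equation}\label{eq:half}
t_1\le t_0+T_j\qquad\text{and}\qquad m_h\le2R(r)\ \text{ on }[t_0,t_1).
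\end{equation}
Let $Y$ be the solution of \eqref{eq:gen} with $Y_{t_0}=X_{t_0}$, which lies in $K_r$ by \eqref{eq:K}. Consider times $t<t_1$ in $[t_0,t_0+T_j]$. As long as $m_h\le2R(r)$, one has $m_h\in J_j$, so the error is at most $\delta_j$. Gronwall's lemma then gives $|X(t)-Y(t)|\le r/4$. Hence $m_h(t)\le R(r)+r/4<2R(r)$, and by continuity $m_h$ does not reach $2R(r)$ at these times. If $t_1>t_0+T_j$, the same estimate gives $m_h(t_0+T_j)\le r/4+r/4$, a contradiction. This proves \eqref{eq:half}.

Now iterate \eqref{eq:half}. If $m_h(t_*)\le2^j$, then $m_h\le2R(2^j)$ on $[t_*,T)$. Moreover, for each $i<j$, $m_h(t)\le2R(2^i)$ whenever $t\ge t_*+T_j+\dots+T_{i+1}$. These are uniform global stability and uniform attractivity, and the standard construction \citep[Proposition~2.5]{lsw96} yields $\beta$.
\end{proof}

\begin{proof}[Proof of the positive parts of Theorem~\ref{thm:main}]
a) Take $V$ and $\alpha$ from (F1) and (F2). Choose $\rho\in\PD$ such that $\rho(r)|\nabla V(Y)|\le1$ whenever $|Y|\le r$. Since $|X(t)|\le m_h(t)$, every $(\rho,h)$-solution satisfies
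\[
\tfrac{d}{dt}V(X)\le V(X)+\alpha(|v|)+1,
\]
where $v$ collects the delayed values. As $V$ is proper, integration over successive intervals of length $\tau_1$ gives the required uniform bounds.

b) This is Lemma~\ref{lem:fc}.

c) This is Lemma~\ref{lem:kl}(i), since $m_h(0)=\|X_0\|$.

d) Let $\rho$ be the minimum of the functions given by Lemmas~\ref{lem:fc} and~\ref{lem:kl}(ii). It is an FC margin, and every $(\rho,h)$-solution with $T=\infty$ tends to zero. Let $L$ be a Lipschitz constant of $F$ on $B_1$. While $m_h\le1$, one has $|\dot X|\le(L+1)m_h$. So for small initial conditions, $m_h(t)\le e^{(L+1)\tau}\|X_0\|$ on $[0,\tau]\cap[0,T)$. Together with the estimate of Lemma~\ref{lem:kl}, this gives LS.
\end{proof}

\section{Conclusions}

For locally Lipschitz systems with finitely many discrete delays, forward completeness and global asymptotic stability always tolerate sufficiently small errors, even when reachability sets are unbounded. The admissible size of the error, however, must in general depend on the past. Any positive memory suffices for forward completeness, and zero memory does not. The worst-case memory is exactly one delay interval for uniform global asymptotic stability and exactly two for global asymptotic stability. In particular, global asymptotic stability, even together with local exponential stability and uniform global attractivity, does not provide a margin in terms of the norm of the state. The positive results for the nonuniform properties do not extend to all retarded functional differential equations, since a single distributed delay with a state-dependent kernel can rule out every margin.

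\end{document}
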